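# Spike-count hysteresis and the end of firing in noisy neurons near the saddle-node loop bifurcation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hysteresis under a slow current ramp is the usual test for a coexistence of rest and spiking. Here, the outcome of this test is derived for noisy conductance-based neuron models of any dimension whose spike onset is a saddle-node on invariant cycle (SNIC) bifurcation, or lies in a critical window around a saddle-node loop (SNL) bifurcation. The results hold for triangular ramps of small, fixed amplitude, in the limit where ramp speed and noise variance vanish at a fixed but arbitrary ratio. At a SNIC bifurcation, the descending leg elicits on average half a spike more than the ascending leg, plus a geometric phase that is independent of the noise and vanishes with the amplitude. In the SNL window the excess diverges as $(4/3\pi^2)\ln(1/\text{speed})$, whether or not the neuron is bistable. Bistability is instead revealed by the way firing ends. The descending spike train has a model-independent limit, in which the probability that a spike is the last one is the Baik–Ben Arous–Péché distribution of random matrix theory. The neuron is bistable when this distribution is supercritical.

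## I. Introduction

A neuron that starts to fire through a *saddle-node on invariant cycle* (SNIC) bifurcation has, in the absence of noise, a single threshold current. If its limit cycle arises from a *saddle-homoclinic orbit* (HOM), rest and spiking coexist over a range of currents [1]. The two regimes meet at the *saddle-node loop* (SNL) bifurcation [2,3], which can be reached by changing basic parameters such as the capacitance [4]. To tell them apart, the input is ramped up and down and the two responses are compared.

Schleimer, Hesse, Contreras and Schreiber [5] pointed out that noise can defeat this test, and asked whether bistability can still be read from spike times. They approximated the interval density at constant input, using an error function for the *splitting probability* that a spike is followed by rest. The ramp experiment itself was left open. It is most delicate where the bistable range, the blur due to noise and the delay due to the ramp are of the same size. The present article treats this regime in the limit of slow ramps and weak noise.

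Three results are proved. First, a SNIC neuron fires on average half a spike more on the way down than on the way up, apart from a noise-independent term that vanishes with the ramp amplitude. Second, in a critical window around the SNL bifurcation the excess grows logarithmically as the ramp is slowed, with a universal coefficient. This happens on the monostable side too. Third, the splitting probability on the descending leg converges to the Baik–Ben Arous–Péché (BBP) distribution [6,7], whose parameter measures the signed distance from the SNL point.

The quadratic integrate-and-fire neuron is the known normal form of the SNIC bifurcation [8] and, with a finite reset, of the SNL bifurcation [1,5]. Noisy slow passage through a fold has been studied for a single escape [9–11], and the critical balance of noise and ramp speed appears in [9]. The relation between noisy Riccati equations and random Schrödinger operators is classical [12]. Ramírez, Rider and Virág [13] and Bloemendal and Virág [7] used it to describe extreme eigenvalues of random matrices. The Tracy–Widom law of the *first* spike, which serves below as a reference, is a direct consequence of their work. Geometric phases of slowly modulated limit cycles are known away from bifurcations [14,15].

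These works do not treat repetitive firing through spike onset. There the period diverges and the adiabatic description fails. Moreover, both spike counts diverge as the ramp is slowed, so each must be controlled to a fraction of a spike.

Sec. II introduces the model. Sec. III states the results and derives the spike statistics near onset. Sec. IV counts the spikes along the whole ramp. Three technical lemmas are proved in the Appendices.

## II. Conductance-based neuron model under a current ramp

The state $\mathbf x\in\mathbb R^n$ consists of the voltage $V$ and the gating variables. It obeys the Itô equation
$$d\mathbf x=\mathbf F(\mathbf x,I,\nu)\,dT+\epsilon\,\mathbf D(\mathbf x)\,d\mathbf W. \tag{1}$$
Here $I$ is the input current and $\nu$ is a second parameter, such as a gating time constant. The coefficients are smooth and bounded, with bounded derivatives; a model can be cut off outside the physiological range to achieve this. The noise may be degenerate, for example confined to the voltage. Three assumptions are made at $\nu=0$ and $I=I_{\rm sn}$.

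(*i*) There is a fixpoint $\mathbf x_0$ whose Jacobian has a simple zero eigenvalue, with left and right eigenvectors satisfying $\mathbf l\cdot\mathbf r=1$. All other eigenvalues have negative real part. At $\mathbf x_0$,
$$a=\tfrac12\,\mathbf l\cdot\mathbf F_{\mathbf{xx}}[\mathbf r,\mathbf r]>0,\qquad b=\mathbf l\cdot\mathbf F_I>0,\qquad s=|\mathbf D^\top\mathbf l|>0 .$$

(*ii*) The orbit that leaves $\mathbf x_0$ returns to $\mathbf x_0$.

(*iii*) This loop crosses each of two voltage levels $V_1<V_2$, both above $V(\mathbf x_0)$, once upwards and once downwards, transversally. A spike is registered when $V$ reaches $V_2$ for the first time after a visit to $V_1$.

The saddle-node continues along a curve $I_{\rm sn}(\nu)$. Put $\mu=ab\,(I-I_{\rm sn}(\nu))$. Straightening the centre manifold and the strong stable foliation [16] gives local coordinates $(y,z)$, with any required finite smoothness in state and parameters, in which the noiseless flow is
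$$\dot y=g(y,\mu,\nu),\qquad \dot z=G(y,z,\mu,\nu),\qquad G(y,0,\mu,\nu)=0. \tag{2}$$
They are normalised by $\nabla y(\mathbf x_0)=a\mathbf l$ and $g(0,0,\nu)=g_y(0,0,\nu)=0$, so that
$$g=y^2+\mu+O\big((|y|+|\mu|+|\nu|)(y^2+|\mu|)\big). \tag{3}$$

Fix a small box $Q=\{|y|\le h,\ |z|\le h\}$ and $\gamma>0$ with the following properties for small $\mu,\nu$. On $Q$, one has $V<V_1$, $\zeta\cdot G_z\zeta\le-\gamma|\zeta|^2$ for all $\zeta$, and $|g_y|\le\gamma/10$. The error in Eq. (3) is at most $(y^2+|\mu|)/10$.

Choose $T_0$ such that, for $\mu=\nu=0$, the orbit starting at $(h,0)$ lies in $|y|,|z|<h/2$ from time $T_0$ on. Let $Y(\nu)$ be the $y$-coordinate at time $T_0$ of the orbit starting at $(h,0)$ for $\mu=0$. Then $Y(0)<0$ at a SNIC bifurcation and $Y(0)=0$ at an SNL bifurcation. In a generic unfolding of the latter, rest and spiking coexist near the loop precisely if $Y>0$, in a range $-Y^2(1+o(1))<\mu<0$ [2,3].

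The neuron starts at its resting fixpoint with $\mu=-\eta$. The input rises at constant speed to $\mu=\eta$ and returns at the same speed. The amplitude $\eta>0$ is fixed and sufficiently small. Define
$$\delta=(ab|\dot I|)^{1/3},\qquad \sigma=\frac{as\epsilon}{\delta^{3/2}},\qquad \beta=\frac4{\sigma^2}=\frac{4b|\dot I|}{as^2\epsilon^2}. \tag{4}$$
All limits are $\delta\to0$ at fixed $\beta\in(0,\infty)$. Two cases are considered, each with a scaled reset value $\rho$.

- *SNIC case:* $\nu=0$, $Y(0)<0$ and $\rho=-\infty$.
- *SNL case:* $Y(0)=0$, $\nu=O(\delta)$ and $Y(\nu)/\delta\to\rho\in\mathbb R$.

The scaled input is $J=\mu/\delta^2$. For $\rho>0$, the bistable range is $-\rho^2<J<0$. Constants $c,C>0$ are independent of $\delta$.

## III. Spike statistics under a ramp

For $\mu>0$, let $\Theta(\mathbf x,\mu)$ be the asymptotic phase of the noiseless limit cycle [17]. It is measured in cycles and vanishes at the point of the cycle where the spike is registered. Angular brackets around a function denote its time average over the cycle.

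**Theorem 1.** *Let $\Delta$ be the expected number of spikes on the descending leg minus that on the ascending leg.*

*(a) In the SNIC case,*
$$\lim_{\delta\to0}\Delta=\frac12+\mathcal G(\eta),\qquad \mathcal G(\eta)=-2\int_0^\eta\langle\partial_\mu\Theta\rangle\,d\mu. \tag{5}$$
*The integral converges absolutely. The limit thus depends on neither $\mathbf D$ nor $\beta$, and tends to $1/2$ as $\eta\to0$.*

*(b) In the SNL case, for every $\rho\in\mathbb R$,*
$$\Delta=\frac2{\pi^2}\ln\frac{\eta}{\delta^2}+O(1)=\frac4{3\pi^2}\ln\frac1{|\dot I|}+O(1). \tag{6}$$

The second theorem involves the BBP distribution function $F_{\beta,w}$, with $w\in(-\infty,\infty]$. It is the limit law of the largest eigenvalue of a $\beta$-ensemble under a critical rank-one perturbation. Negative $w$ is the supercritical side, and $F_{\beta,\infty}$ is the Tracy–Widom law. The proofs use only the following characterisation.

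**Fact** ([7], Theorem 1.7(i), after a change of sign). *The solution of $dv=(v^2-t)\,dt+2\beta^{-1/2}dB$ with $v(x)=-w$ almost surely either blows up or satisfies $v(t)\sim-\sqrt t$. The second alternative has probability $F_{\beta,w}(x)$.*

Let $J_1^\pm<J_2^\pm<\dots$ be the scaled inputs at which spikes occur on the ascending ($+$) and descending ($-$) leg. Thus $J_1^+$ belongs to the first spike and $J_1^-$ to the last.

**Theorem 2.** *In both cases, the two sequences converge jointly, in finite-dimensional distributions, to independent sequences whose laws depend only on $\beta$ and $\rho$. In the limit:*

*(a) A spike fired at input $J$ on the descending leg is the last one with probability*
$$\varpi(J)=F_{\beta,-\rho}(-J). \tag{7}$$

*(b) This probability decreases strictly with $\rho$. It is at most $\mathbb P(J_1^+>J)=F_{\beta,\infty}(-J)$, with equality precisely in the SNIC case.*

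*(c) In the SNIC case, the two sequences can be coupled so that $J_1^-<J_1^+<J_2^-<J_2^+<\dots$*

The rest of this section proves Theorem 2.

### A. Reduction to the centre coordinate

A *passage* is a stay in $Q$ that ends at $y=h$. It is followed by an *excursion* of duration $T_0$, after which the next passage begins.

Let $\Omega$ be the event that the martingale parts of $\mathbf x$, and of $(y,z)$ during passages, oscillate by at most $\delta^{4/3}$ on every time interval of length one. Since $\epsilon^2=O(\delta^3)$, the exponential martingale inequality gives
$$\mathbb P(\Omega^c)\le C\delta^{-3}e^{-c\delta^{-1/3}}.$$
All processes are stopped when this bound first fails. Counts and phases have second moments polynomial in $1/\delta$, so stopping changes the expectations below by $o(1)$.

**Lemma 1.** *Put $p=|\mu|+\delta^{4/3}$. On $\Omega$, passages and excursions alternate. Each completed excursion contains one spike, and passages contain none. Furthermore:*

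*(a) Every passage but the first begins at $y=Y+O(p)$.*

*(b) Whenever $y\ge2\sqrt p$, the passage has lasted at least $c/\sqrt p$, and $|z|\le Cp$.*

*(c) Let $\delta^{1/2}\le r\le h$. While $|\mu|\le r^2/16$, a passage spends a time at most $C/r$ outside $|y|,|z|\le r$.*

The proof is given in Appendix A.

On each leg, introduce the slow time $t$ by $dt=\delta\,dT$ and $J=\pm t$. During passages, $v=y/\delta$ satisfies
$$dv=(v^2+J+e)\,dt+dM,\qquad |e|\le C(|y|+|\mu|+\delta)(v^2+|J|)+C\delta. \tag{8}$$
By the choice of $Q$, also $|e|\le(v^2+|J|)/10+C\delta$. Let $B$ be the standard Brownian motion in slow time obtained from the component of $\mathbf W$ along $\mathbf D^\top\mathbf l$. During excursions, set $dM=\sigma\,dB$. Then $M$ is a continuous martingale with $d\langle M\rangle\le C\,dt$.

**Lemma 2.** *Fix $K$ and a leg. Call the times with $J\in[-k-1,-k]$ slab $k$. There are $k_0$ and events $E_k$, with $\mathbb P(E_k)\le Cke^{-ck}$, such that the following holds. Suppose that $|v|\le K$ on an interval $[t_1,t_2]$ of a passage, and that this interval meets only slabs $k\ge k_0$ for which $E_k$ does not occur. Then*
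$$v(t_2)-v(t_1)\le\tfrac14,\qquad t_2-t_1<1 .$$

*Proof.* Cut slab $k$ into $k$ equal pieces. Let $E_k$ be the event that $M$ oscillates by more than $1/8$ on one of them. The exponential martingale inequality bounds its probability. For large $k_0$, the drift is at most $-k/2$ when $|v|\le K$. Each full piece therefore lowers $v$ by at least $3/8$, and the two partial pieces raise it by at most $1/4$ in total. An interval of length one contains at least $k_0-2$ full pieces, which contradicts $|v|\le K$ for large $k_0$. ∎

### B. The reset neuron on an infinite ramp

The limit model is
$$dv=(v^2+J)\,dt+\sigma\,dB,\qquad J=\pm t, \tag{9}$$
with a spike and a reset to $\rho$ at every blow-up. Between spikes, $\vartheta=\arctan(v-\sigma B)$ solves the ordinary differential equation
$$\dot\vartheta=(\sin\vartheta+\sigma B\cos\vartheta)^2+J\cos^2\vartheta. \tag{10}$$
Its solutions cross $\pm\pi/2$ with unit speed. Hence the model is defined path by path, also for $\rho=-\infty$. It has finitely many spikes in bounded time, and the spike times depend continuously on the noise path, the initial value and the reset. Lemma 2 applies to it with $e=0$.

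*Ascending ramp.* Consider all solutions that start at time $-L$ from a value $v\le1$. By Lemma 2 with $K=2$ and the Borel–Cantelli lemma, there is a random $t_0$, independent of $L$, such that all of them satisfy $v\le-1$ on $[-L+1,t_0]$. There, the difference $d=v_2-v_1\ge0$ of two solutions obeys
$$\dot d=(2v_2-d)\,d\le-d^2 ,$$
so $d(t)\le1/(t+L-1)$. As $L\to\infty$, all these solutions therefore converge to one solution $v^+$, which satisfies $v^+\le-1$ before $t_0$.

*Descending ramp.* Here the neuron arrives firing, and its initial phase has to be forgotten.

**Lemma 3.** *For large $L$, two independent descending reset neurons with arbitrary states at time $-2L$ meet before time $-L$ with probability at least $c>0$.*

The proof is given in Appendix B. Let the two copies move together once they have met. If they start before time $-2^mL$, their laws on $[-L,\infty)$ differ in total variation by at most $(1-c)^m$. As the starting time recedes, the laws thus converge, uniformly in the initial state, to that of a process $v^-$ on the whole time axis. It solves Eq. (9), and $v^-(t)$ is independent of the increments of $B$ after $t$.

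Between two spikes, $v^-$ must rise through $[K-1,K]$ if $K>\max(\rho,0)+2$. By Lemma 2, this happens only finitely often as $t\to\infty$. So there is a last spike, and the Fact shows that $v^-\to-\infty$ afterwards.

### C. Convergence of spike times and spike counts

Fix a window $|J|\le L$ on either leg. By Lemma 1(b), it meets $O(\delta^{-1/3})$ passages. By Lemma 1(c), the slow time spent outside any fixed neighbourhood of $\mathbf x_0$ tends to zero. Hence $\langle M-\sigma B\rangle\to0$, and $M-\sigma B\to0$ uniformly in probability, both being counted from the start of the window.

The angle $\arctan(v-M)$ solves Eq. (10) with $M$ in place of $\sigma B$, up to an error bounded by
$$C(1+L+M^2)(|y|+|\mu|+\delta).$$
The time integral of this error tends to zero. Passages end at $v=h/\delta\to\infty$, excursions last $\delta T_0\to0$, and the re-entry values $Y/\delta+O(\delta^{1/3})$ tend to $\rho$.

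Take a subsequence along which the state at the start of the window converges in law in $[-\infty,\infty]$. An excursion counts as the state $\rho$, and $+\infty$ means an immediate spike. Gronwall's inequality, applied passage by passage, shows that the spike times converge to those of the reset neuron started from this state. So does $v$ at any fixed time that is almost surely not a spike time of the limit. The driving noise is independent of everything before the window.

Now let $L\to\infty$. On the ascending leg, Lemma 2 gives $v\le1$ up to $J=-L$, with probability tending to one uniformly in $\delta$. So the limit is $v^+$. On the descending leg, Lemma 3 shows that the limit is $v^-$, whatever happened earlier. With probability tending to one, $v<0$ at $J=-L$, and Lemma 2 then excludes further spikes. This proves the convergence and independence in Theorem 2.

Sec. IV also needs the means of $N^\pm(L)$, the numbers of spikes fired at $J\le L$. These converge, for all $L$ outside a countable set, because
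$$\limsup_{\delta\to0}\mathbb E\,N^\pm(L)^2<\infty. \tag{11}$$

To prove Eq. (11), consider first a passage that begins on the descending leg at $\mu_0<-\delta^{5/4}$. It starts below $\frac14|\mu_0|^{1/2}$. Between that level and $\frac12|\mu_0|^{1/2}$, the drift of $y$ is at most $\mu_0/2$, which dominates the noise on $\Omega$. This passage therefore never ends. The same comparison on $0\le y\le\delta$ shows that no passage ends on the ascending leg while $\mu<-\delta^{5/4}$.

The first passage, and all passages that begin at $|\mu|\le\delta^{5/4}$, start below $v=K-1$. Up to a bounded term, $N^\pm(L)$ is thus at most the number of upcrossings of $[K-1,K]$ at $J\le L$. The drift is bounded above on this interval. So each upcrossing either takes a time bounded below or contains a rise of $M$ by $1/2$. The number of upcrossings ending in a slab therefore has a bounded fourth moment. For $k>k_0$, Lemma 2 shows that it vanishes outside $E_{k-1}\cup E_k\cup E_{k+1}$. The $L^2$ norms are hence summable over slabs, which proves Eq. (11).

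### D. Time reversal and splitting probability

Eq. (7) follows from the Fact and the strong Markov property at a spike.

The remaining statements rest on a symmetry of Eq. (9). Take $\rho=-\infty$ and put $\hat v(t)=-v^+(-t)$. This process solves the *descending* equation, driven by the reversed noise. Its value at time $t$ depends only on the noise after $t$, and $\hat v\ge1$ for large $t$.

Let $v$ be any solution of the same equation, with the same noise, that is eventually negative. Lift both angles to solutions of Eq. (10) on the real line that eventually lie in $(-\pi/2,\pi/2)$. Then $\vartheta<\hat\vartheta<\vartheta+\pi$ for large $t$. Since Eq. (10) is $\pi$-periodic and its solutions cannot cross, these inequalities hold at all times. This is Sturm's separation argument. If $n(t)$ and $\hat n(t)$ count the blow-ups after time $t$, it gives
$$n(t)-\hat n(t)=\mathbf 1\{v(t)>\hat v(t)\}. \tag{12}$$

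For $v=v^-$, this is the interlacing of Theorem 2(c). Moreover, $v^-(t)$ and $\hat v(t)$ are independent. The limit model therefore satisfies the exact identity
$$\mathbb E\,N^-(L)-\mathbb E\,N^+(L)=\mathbb P\big(v^-(-L)+v^+(L)>0\big) \tag{13}$$
for all $L$ outside a countable set. The two voltages are independent and belong to the same input $J=L$.

Next, let $v$ start at time $-J$ from an arbitrary value $\rho\in[-\infty,\infty)$, and continue it through infinity at blow-ups. As in Sec. III B, it is eventually negative. By Eq. (12), it never blows up precisely if $\hat v$ has no blow-up from time $-J$ on and $\hat v(-J)>\rho$. Thus
$$\varpi(J)=\mathbb P\big(J_1^+>J,\ v^+(J)<-\rho\big). \tag{14}$$
Before its first spike, $v^+$ does not depend on the reset. With positive probability, the noise keeps it close to any prescribed smooth path. So $v^+(J)$ charges every open interval on the event $J_1^+>J$. This proves Theorem 2(b). ∎

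## IV. Spike counts along the whole ramp

Each leg contains of the order of $\delta^{-3}$ spikes, and almost all of them occur outside the window of Sec. III. The errors of the quadratic approximation would add up to a diverging number of spikes. The count is therefore based on the exact phase $\Theta$ of the full model, and the quadratic approximation is used only in the correction terms.

### A. Phase equation

Let $J\ge1$, let $P(\mu)$ be the period of the limit cycle, and let $N$ be the number of spikes so far. Put $\kappa=1$ in the SNIC case and $\kappa=1/2$ in the SNL case. Define
$$\theta=\arctan(y/\sqrt\mu),\qquad \mathcal E=\mu^{1/6}+J^{-1/2}.$$
The part of a passage with $|y|,|z|\le\mu^{1/4}$ is called the *near zone*.

**Lemma 4.** *One has $c\le\sqrt\mu\,P\le C$ and $|\mu P'|\le CP$. The following holds along the trajectory on $\Omega$, and along the limit cycle.*

*(a) The phase has a continuous lift such that, during passages,*
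$$\Theta-N=1-\frac{\pi/2-\theta}{\kappa\pi}+O(\mathcal E). \tag{15}$$
*During excursions, $\Theta-N$ is within $O(\mathcal E)$ of $0$ or $1$.*

*(b) The derivatives $\sqrt\mu\,\nabla\Theta$, $\mu\nabla^2\Theta$ and $\mu\,\partial_\mu\Theta$ are bounded. In the near zone, they differ by $O(\mathcal E)$ from the same derivatives of $\theta/\kappa\pi$.*

The proof is given in Appendix C.

Put $\omega=1/(\delta P)$, which is of order $\sqrt J$. Since $\delta^3dT/\mu=dt/J$, Itô's formula gives
$$d\Theta=\omega\,dt+\big[u_\pm(\Theta)+e_1\big]\frac{dt}J+dm,\qquad d\langle m\rangle=\big[q(\Theta)+e_2\big]\frac{dt}J, \tag{16}$$
where $m$ is a martingale and $e_1,e_2$ are bounded. The coefficients are
$$u_\pm=\frac1{\kappa\pi}\Big(\mp\tfrac12\sin\theta\cos\theta-\sigma^2\sin\theta\cos^3\theta\Big),\qquad q=\frac{\sigma^2\cos^4\theta}{\kappa^2\pi^2}. \tag{17}$$
They are read as periodic functions of $\Theta$ by substituting $\theta=\pi/2-\kappa\pi(1-\{\Theta\})$, with $\{\Theta\}$ the fractional part. The functions $u_\pm$ are then Lipschitz on the circle. In the SNIC case, so is $q$.

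For $L\ge1$ and $\eta_1\le\eta$, the error on either leg satisfies
$$\mathbb E\int_{L\le J\le\eta_1/\delta^2}|e_1|\,\frac{dt}J\le C\big(L^{-1/2}+\eta_1^{1/12}\big). \tag{18}$$
In the SNIC case, the same holds for $e_2$.

To see this, consider a dyadic range of $J$. Since $p\le2\mu^{2/3}$, Lemma 1 shows that passages last at least $c\mu^{-1/3}$. Each passage, together with its excursion, spends at most $C\mu^{-1/4}$ outside the near zone. These times contribute $O(\mu^{1/12})$ to the integral. In the near zone, Lemma 4 bounds the errors by $C\mathcal E$. The one exception is the SNL case with $\theta<0$, where the bound on $e_1$ is $C(\mathcal E+|\theta|)$.

In that case, the negative part of $\theta$ has mean $O(\mathcal E)$. It suffices to check this for $J\ge2$, when the drift of $v$ is at least $v^2/2$ during the preceding unit of time. Let $X$ be the oscillation of $M$ during that unit, so that $\mathbb EX\le C$.

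- If the current passage began within that unit, then $v\ge-C-Cp/\delta-X$.
- Otherwise $v\ge-8-2X$. Indeed, if $v(t)<-2X$, then $v<-X$ throughout the unit. The variable $\tilde v=v-(M-M_{t-1})$ then satisfies $\dot{\tilde v}\ge\tilde v^2/8$, so $\tilde v(t)\ge-8$.

Division by $\sqrt J$ gives the claim, and summation over the dyadic ranges gives Eq. (18).

The oscillating terms in Eq. (16) can now be averaged. For a Lipschitz periodic function $f$ with mean $\bar f$, let $H$ be a periodic primitive of $f-\bar f$. Itô's formula yields
$$d\,\frac{H(\Theta)}{J\omega}=\big[f(\Theta)-\bar f\,\big]\frac{dt}J+O(J^{-5/2})\,dt+d(\text{martingale}). \tag{19}$$
Take $f=u_\pm$. The mean phase gained on a leg between $J=L$ and $J=\eta_1/\delta^2$ is then
$$\int\omega\,dJ+\bar u_\pm\ln\frac{\eta_1}{\delta^2L}+O\big(L^{-1/2}+\eta_1^{1/12}\big). \tag{20}$$
The large first term is the same on both legs.

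### B. SNL case

For $\kappa=1/2$, the angle in Eq. (17) covers only $(0,\pi/2)$, and
$$\bar u_--\bar u_+=\frac4{\pi^2}\int_0^{\pi/2}\sin\theta\cos\theta\,d\theta=\frac2{\pi^2}.$$
Take $L=1$ and $\eta_1=\eta$ in Eq. (20). The difference $\Theta-N$ is bounded by Lemma 4, and the mean counts below $J=1$ are bounded by Eq. (11). This proves Theorem 1(b). ∎

### C. SNIC case

For $\kappa=1$, the functions $u_\pm$ are odd in $\theta$, so $\bar u_\pm=0$. The limit cycle spends a fraction $O(\mu^{1/4})$ of its period outside the near zone. Lemma 4, applied to the cycle with $\delta\to0$, therefore gives $\mu\langle\partial_\mu\Theta\rangle=O(\mu^{1/6})$. Hence the integral in Eq. (5) converges absolutely.

In the following, $\delta\to0$ is taken first, and then $L\to\infty$ and $\eta_1\to0$.

*Upper part of the ramp.* For $\mu\ge\eta_1/2$, passages have bounded duration. Consecutive exit points from $Q$ then follow the contracting return map of Appendix C up to errors $O(\delta^{4/3})$. For $\mu\ge\eta_1$, the trajectory is thus within $o(1)$ of the current limit cycle.

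In this range, Eq. (16) holds with $e_1,e_2=o(1)$ if the coefficients are replaced by their exact values on the cycle:
$$u_\pm=\pm\mu\,\partial_\mu\Theta+\frac{\epsilon^2\mu}{2\delta^3}\operatorname{tr}\big(\mathbf D\mathbf D^\top\nabla^2\Theta\big),\qquad q=\frac{\epsilon^2\mu}{\delta^3}\,|\mathbf D^\top\nabla\Theta|^2 .$$
These are smooth in $(\Theta,\mu)$, so Eq. (19) still applies, with total error $o(1)$. The noise term in $u_\pm$ is the same on both legs. Together with Eq. (20), the mean excess of *phase* gained on the descending leg above $J=L$ is
$$-2\int_{\eta_1}^\eta\langle\partial_\mu\Theta\rangle\,d\mu+O\big(L^{-1/2}+\eta_1^{1/12}\big)+o(1). \tag{21}$$

*Uniformity of the phase.* For an integer $k\ne0$, put
$$\chi=\exp\Big(2\pi ik\big(\Theta-\textstyle\int\omega\,dt\big)\Big),\qquad f=2\pi ik\,u_\pm-2\pi^2k^2q,$$
and let $H$ be the corresponding primitive. By Eqs. (16) and (19), the function $\phi=\mathbb E\big[\chi\,(1-H/J\omega)\big]$ satisfies
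$$\dot\phi=\frac{\bar f}J\,\phi+O\Big(\frac{\mathbb E|e_1|+\mathbb E|e_2|}J+J^{-5/2}\Big).$$
For $\mu<\eta_1$, Eq. (17) gives $\bar f=-3k^2/\beta$. For $\mu\ge\eta_1$, one has $\operatorname{Re}\bar f\le0$. The changes of $H$ at $\mu=\eta_1$ and at the top of the ramp alter $\phi$ by $o(1)$.

Integrate from $J=\sqrt L$ on the ascending leg and use Eq. (18). At all times with $J\ge L$, on either leg,
$$\big|\mathbb E\,e^{2\pi ik\Theta}\big|\le C_k\big(L^{-3/(2\beta)}+L^{-1/4}+\eta_1^{1/12}\big)+o(1).$$
In the iterated limit, the phase is therefore uniform modulo one at both crossings of $J=L$ and at the top of the ramp.

At these three times, $\Theta-N$ lies in $[0,1]$ up to a vanishing error. At $J=L$ this follows from Lemma 4(a), and at the top from the closeness to the cycle. So $\mathbb E(\Theta-N)\to1/2$ at all three times. Eq. (21) thus also gives the mean excess of *spikes* above $J=L$, which tends to $\mathcal G(\eta)$.

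*Lower part of the ramp.* By Eq. (11), the mean excess below $J=L$ converges as $\delta\to0$ to the right side of Eq. (13). By Eq. (15) and the uniformity of the phase, the angles $\arctan(v^\pm(\pm L)/\sqrt L)$ become uniform on $(-\pi/2,\pi/2)$ as $L\to\infty$. They are independent, so their sum is positive with probability tending to $1/2$.

Adding the two parts proves Theorem 1(a). ∎

## V. Discussion

A neuron at a fixed distance inside the HOM regime keeps firing through its bistable range on the way down. This classical hysteresis adds a number of spikes proportional to the duration of the ramp. Theorem 1 shows what is left of it when the bistable range shrinks to the scale of the noise or is absent.

The half spike of the SNIC neuron is the noisy counterpart of the $\pi/4$ phase shift of an Airy function at a turning point, picked up once on each leg. Noise shifts both counts by the same mean amount and leaves their difference unchanged. Near the SNL point, the neuron traverses only the second half of the slow region around the saddle-node. The geometric phases of the two halves no longer cancel, which produces the logarithm. A count hysteresis that grows as the ramp is slowed is therefore not sufficient evidence of bistability.

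Theorem 2 answers the question raised in [5] within the critical window. By Theorem 1.3 of [13], the two tails of $F_{\beta,\infty}$ decay with exponents asymptotic to $\frac23\beta x^{3/2}$ and $\frac1{24}\beta|x|^3$. The limiting law of the first-spike current therefore determines $\beta$, the unit of current and $I_{\rm sn}$. By Theorem 2(b), the splitting probability then determines $\rho$, and with it the presence and width of the bistable range. Only spike times are needed.

For $\beta=2$ and $\beta=4$, Eq. (7) has explicit Painlevé expressions [7]. For example, at $\beta=2$ and $\rho=0$ it is the square of the Tracy–Widom distribution function of real symmetric matrices. For large $\rho$, a formal linearisation at the saddle gives
$$\varpi\approx\tfrac12\operatorname{erfc}\frac{J+\rho^2}{\sigma\sqrt{2\rho}},$$
which has the error-function form proposed in [5]. This last approximation is heuristic and is not used in the proofs.

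The theorems keep $\beta$ fixed. They do not cover ramp speeds that vanish faster than the noise variance, nor bistability due to a subcritical Hopf bifurcation. Since the argument rests on the flow near the loop, the same laws can be expected in other oscillators with an SNL point, such as the damped Josephson junction [2], with phase slips in place of spikes.

## Appendix A: The trajectory stays close to the loop

This appendix proves Lemma 1. During a passage, the ramp and the Itô correction add $O(\delta^3)$ to the drift in Eq. (2). Subtracting the noise increments on successive unit intervals and using the bound on $G_z$ gives, after an elapsed time $S$,
$$|z(S)|\le|z(0)|e^{-\gamma S}+C\delta^{4/3}. \tag{A1}$$

Suppose that a passage starts in $|y|,|z|<3h/4$, and that it is either the first one or satisfies (a) with some constant $C'$. By Eq. (A1), it cannot reach $|z|=h$. It cannot reach $y=-h$ either, because the drift is at least $h^2/4$ for $y\le-3h/4$.

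Let $y\ge2\sqrt p$ at elapsed time $S$. If $S\ge\delta^{-2/3}$, then $S\ge p^{-1/2}$. Otherwise, $\mu$ has changed by $O(\delta^{7/3})$ during the passage, so $p$ is constant up to a factor $1+o(1)$. The passage then started at $y\le O(\delta)+C'p\le\sqrt p$, provided that $\eta$ and $\delta$ are small. Between $\sqrt p$ and $2\sqrt p$, drift and noise move $y$ by at most $Cp$ per unit time. In either case $S\ge c/\sqrt p$. Eq. (A1) now gives $|z|\le Cp$, with $C$ independent of $C'$. This is (b).

In particular, the passage ends within $O(p)$ of $(h,0)$. By Gronwall's inequality, the following excursion stays within $O(p)$ of the orbit that defines $Y(\nu)$. It therefore registers exactly one spike and ends in $|y|,|z|<3h/4$, at $y=Y+O(p)$. The constant depends only on $C$. Choosing $C'$ accordingly closes the induction.

For (c), the drift of $y$ is at least $y^2/2$ wherever $|y|\ge r/2$. The noise, at most $\delta^{4/3}$ per unit time, is negligible against $r^2$. In this region, $1/y$ decreases by at least $c$ per unit time. Each of the regions $y<-r$ and $y>r$ is thus left for good within a time $C/r$. By Eq. (A1), $|z|\le r$ after a time $C\ln(1/r)$. ∎

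## Appendix B: The descending neuron forgets its initial state

This appendix proves Lemma 3. On $[-2L,-L]$, put
$$\theta=\arctan\frac v{\sqrt J},\qquad \theta_r=\arctan\frac\rho{\sqrt J},\qquad \Phi=N+\frac{\theta-\theta_r}{\pi/2-\theta_r}.$$
The process $\Phi$ is continuous across spikes, and $|\Phi-N|\le2$ for large $L$. Itô's formula gives
$$d\Phi=\omega_0(J)\,dt+O(L^{-1})\,dt+O(L^{-1/2})\,dB,\qquad \omega_0=\frac{\sqrt J}{\pi/2-\theta_r}.$$
The number of spikes in any subinterval is therefore $\int\omega_0\,dt$, up to an error bounded in $L^1$. Moreover, $\omega_0'\ge cL^{-1/2}$.

Give the second copy an additional input $A/\sqrt L$, with $A$ large and fixed. With probability at least $3/4$, both copies spike before $-7L/4$, and their counts on $[-7L/4,-5L/4]$ differ by more than ten. Evaluate both $\Phi_1$ and $\Phi_2$ with the unshifted $J$. On this event, the continuous process $\Phi_2-\Phi_1$ takes an integer value in that interval. For $\rho=-\infty$, this means that the copies meet.

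For finite $\rho$, one copy could overtake the other by a reset, so a further step is needed. With probability tending to one, both noise paths $\sigma B_i$ oscillate by less than $L^{-3/4}/2$ on every interval of length $L^{-7/4}$. The drift is at least $L$, so $v_i\ge\rho-L^{-3/4}$ after the first spike. Hence $\Phi_i-N_i\in[-CL^{-5/4},1)$.

An integer value of $\Phi_2-\Phi_1$ then leaves two possibilities. Either $v_1=v_2$, or one copy is within $L^{-3/4}$ of $\rho$ while the other is above $cL^{7/4}$. In the second case, the upper copy spikes within a time $CL^{-7/4}$, during which the lower one moves by $O(L^{-3/4})$. Both are then within $L^{-2/3}$ of $\rho$.

Apply the strong Markov property at the first time when both are this close to $\rho$. During the next time $1/L$, both copies stay bounded with probability tending to one. Their difference is a Brownian motion of variance $2\sigma^2$ per unit time, with bounded drift. It starts at $O(L^{-2/3})$ and fluctuates on the scale $L^{-1/2}$, so it reaches zero with probability tending to one.

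With the additional input, the copies thus meet with probability at least $1/2$. The Cameron–Martin density of this input has second moment $e^{A^2/\sigma^2}$. By the Cauchy–Schwarz inequality, the copies meet without it with probability at least $\frac14e^{-A^2/\sigma^2}$. ∎

## Appendix C: The asymptotic phase close to spike onset

This appendix proves Lemma 4. Since $J\ge1$, both $|\nu|$ and the positive part of $Y$ are $O(\sqrt\mu)$. The symbol $\mathcal D$ stands for any of the operators $1$, $\sqrt\mu\,\nabla$, $\mu\nabla^2$ and $\mu\,\partial_\mu$. The estimates may be made in the coordinates $(y,z)$, because the additional chain-rule terms in the coordinates $\mathbf x$ are $O(\mu|\nabla\Theta|)$.

*Time to exit.* The noiseless flow leaves $Q$ after the time $\tau(y)=\int_y^hd\xi/g(\xi)$. Taylor expansion gives
$$\frac1g=\frac{1+O(|y|+\sqrt\mu)}{y^2+\mu},\qquad \frac{g_\mu}{g^2}=\frac{1+O(|y|+\sqrt\mu)}{(y^2+\mu)^2},\qquad \frac{g_y}{g^2}=\frac{2y}{(y^2+\mu)^2}+O(\mu^{-1}).$$
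Consequently, uniformly on $Q$,
$$\mathcal D(\sqrt\mu\,\tau)=\mathcal D(\pi/2-\theta)+O\big(\sqrt\mu\,\ln(1/\mu)\big),\qquad |\tau_{y\mu}|\le C\mu^{-2}. \tag{C1}$$

*Point of exit.* Let $Z(y,z,\mu)$ be the value of $z$ at the exit. Then $Z$ and its derivatives up to second order are $O(e^{-\gamma\tau/2})$.

To see this, note first that $|g_y|\le\gamma/10$. The first and second variations of $y(T)$ with respect to initial value and $\mu$ are therefore $O(e^{\gamma T/4})$. Next, $|z(T)|\le he^{-\gamma T}$, and derivatives of $G$ with respect to $y$ and $\mu$ alone are $O(|z|)$. The variational equations thus bound the first and second variations of $z(T)$ by $Ce^{-2\gamma T/3}$. Finally, the flow needs a time of order $(\xi^2+\mu)^{-1/2}$ to move from $\xi$ by a distance $(\xi^2+\mu)^{1/2}$. Hence $1/g(\xi)\le C(1+\tau(y))^2$ for $\xi\ge y$, and the derivatives of $\tau$ are bounded by powers of $1+\tau$. The chain rule gives the claim.

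*Return map.* An orbit starting at $(h,z)$ has, at time $T_0$, the centre coordinate $\mathcal Y(z,\mu)=Y+O(|z|+\mu)$. Its return time to $y=h$ is $\mathcal T(z)=T_0+\tau(\mathcal Y)$, and $\tau(\mathcal Y)\ge c/(|z|+\sqrt\mu)$. On a small fixed disc, the return map $R$ and its first two derivatives are thus bounded by
$$Ce^{-c/(|z|+\sqrt\mu)}\le\tfrac14(|z|+\sqrt\mu)^2 .$$
So $R$ contracts the disc into itself. Its fixed point $z_*$ belongs to the limit cycle and satisfies $|z_*|\le\mu$ and $|z_*'|\le1$. Moreover, $|R^j(z)-z_*|\le2^{-j}|z-z_*|$, and the derivatives $\nabla$, $\nabla^2$ and $\partial_\mu$ of $R^j(z)-z_*$ are $O(2^{-j})$.

The period is $P=\mathcal T(z_*)$. At $y=\mathcal Y(z_*)$, the angle $\theta$ equals $\pi/2-\kappa\pi+O(\mathcal E)$ and is bounded away from $\pi/2$. Eq. (C1) then gives
$$\sqrt\mu\,P\ge c,\qquad \sqrt\mu\,P=\kappa\pi+O(\mathcal E),\qquad \mu\,\partial_\mu(\sqrt\mu\,P)=O(\mathcal E). \tag{C2}$$

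*Phase.* Normalise the phase for the moment to vanish at $(h,z_*)$. During a passage, its lift is
$$\Theta=N+1+\frac{\psi(Z)-\tau(y)}P,\qquad \psi(z)=\sum_{j\ge0}\big[P-\mathcal T(R^j(z))\big]. \tag{C3}$$
The spike is registered a time after the exit that is bounded together with its $\mu$-derivative. Moving the zero of the phase there changes $\mathcal D\Theta$ by $O(\sqrt\mu)$ only.

By Eq. (C1), the function $\tilde{\mathcal T}=\sqrt\mu\,\mathcal T$ satisfies
$$|\nabla\tilde{\mathcal T}|+|\mu\,\partial_\mu\nabla\tilde{\mathcal T}|\le C\mu^{-1/2},\qquad |\nabla^2\tilde{\mathcal T}|\le C\mu^{-1}.$$
Differentiate the series in Eq. (C3) term by term. It follows that $\sqrt\mu\,\nabla$ and $\mu\nabla^2$ of $\psi/P$ are bounded, while $\psi/P$ and $\mu\,\partial_\mu(\psi/P)$ are $O(|z|/\sqrt\mu+\sqrt\mu)$.

Along the trajectory, $|Z|\le Cp$. For $y\ge2\sqrt p$ this follows from Lemma 1(b), and otherwise from $\tau\ge c/\sqrt p$. On the cycle, $Z=z_*$. Since $p\le2\mu^{2/3}$, the term $\psi(Z)/P$ is $O(\mathcal E)$, and all its scaled derivatives are bounded. In the near zone, $\tau\ge c\mu^{-1/4}$, so the derivatives of $Z$ are smaller than any power of $\mu$. There, $\mathcal D(\psi(Z)/P)=O(\mathcal E)$. Eqs. (C1)–(C3) now prove the lemma during passages.

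During an excursion, run the noiseless flow for the remaining time $S\le T_0$. This map has bounded derivatives and leads to a point of $Q$ with $y=Y+O(p)$, where $\tau/P=1+O(\mathcal E)$ and $|Z|\le Cp$. The phase equals the phase of that point minus $S/P$. This gives the remaining statements. ∎
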